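\documentclass[10pt]{llncs}
\usepackage{enumerate,amsmath,amssymb,mathrsfs}

\newcommand{\A}{\mathbb{A}}
\newcommand{\Aid}{\mathbb{A}^{\mathrm{id}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\AQ}{\mathrm{QCSP}^{\mathrm{adv}}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\gx}{\mathbf{x}}
\newcommand{\gy}{\mathbf{y}}
\renewcommand{\phi}{\varphi}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{Congruence modularity and the complexity of QCSPs with definable adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $\A$ be a finite algebra, not necessarily idempotent. We study the QCSP over $\Inv(\A)$ in which the input also specifies, by a primitive positive formula, the plays open to the universal player. Relations are encoded in DNF, without disequalities between variables. We prove a trichotomy. The problem is in P if $\A$ has a cube term, co-NP-complete if $\A$ has no cube term but generates a congruence modular variety, and Pspace-complete otherwise. For idempotent algebras that are free on at least two generators, the same trichotomy holds for the ordinary $\QCSP(\Inv(\A))$. The main ingredient is a gap theorem: minimal sets of plays that defeat the existential player have polynomial size in the congruence modular case, and can have exponential size in every other case.
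\end{abstract}

\section{Introduction}

This paper classifies a form of the quantified constraint satisfaction problem (QCSP) over the invariant relations of an arbitrary finite algebra. Its starting point is the following prediction from \cite{Meditations}, which concerns the polynomially generated powers property (PGP).

\begin{conjecture}[Chen Conjecture]
For a finite structure $\mathcal{B}$ of finite signature with all constants, $\QCSP(\mathcal{B})$ is in NP when $\Pol(\mathcal{B})$ has PGP, and is Pspace-complete when it does not.
\end{conjecture}

Martin \cite{Martin} proved a version for infinite signatures (see also \cite{CMMZ}). For a finite idempotent algebra $\A$, with relations encoded in DNF, $\QCSP(\Inv(\A))$ is in NP under PGP and co-NP-hard otherwise. He also found an infinite language without PGP whose QCSP is in co-NP and whose finite reducts are all tractable. Unless P $=$ NP, this refutes what he called the Alternative Chen Conjecture, that the hardness is always witnessed by a finite reduct.

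Under the usual complexity assumptions, Zhuk and Martin \cite{ZM} later refuted the Chen Conjecture itself. Zhuk \cite{Zhuk24} then showed that every finite-domain QCSP is in $\Pi_2^{\mathrm{P}}$ or is Pspace-complete, and he lists seven complexities that occur.

One obstacle to an algebraic classification is that the universal player always ranges over the whole domain. As a result the complexity of the QCSP, unlike that of the CSP, is not determined by the identities of the algebra. We remove this obstacle by making the \emph{adversary}, Chen's name for the set of permitted universal plays \cite{ChenPGP}, part of the input. In the problem $\AQ(\Inv(\A))$ we are given a positive Horn sentence and a primitive positive definition of an adversary, both over $\Inv(\A)$. We ask whether the existential player wins against that adversary.

Throughout, relations are encoded in DNF without disequalities between variables. Call $\A$ \emph{modular} if it generates a congruence modular variety. Every algebra with a cube term is modular. Our main result is a trichotomy.

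\begin{theorem}
\label{thm:main}
Let $\A$ be a finite algebra.
\begin{enumerate}[(i)]
\item If $\A$ has a cube term, then $\AQ(\Inv(\A))$ is in P.
\item If $\A$ is modular and has no cube term, then $\AQ(\Inv(\A))$ is co-NP-complete.
\item If $\A$ is not modular, then $\AQ(\Inv(\A))$ is Pspace-complete, already for some finite reduct.
\end{enumerate}
\end{theorem}

For one class of algebras the adversary can be dispensed with. Call $\A$ \emph{free} if it is freely generated, in its own variety, by two or more elements.

\begin{theorem}
\label{thm:free}
If $\A$ is finite, idempotent and free, then Theorem~\ref{thm:main} holds with $\QCSP(\Inv(\A))$ in place of $\AQ(\Inv(\A))$.
\end{theorem}

The boundary between (ii) and (iii) comes from a statement that involves neither encodings nor complexity classes. A \emph{refutation} of a sentence is a set of universal plays against which the existential player has no winning strategy. Let $h_\A(N)$ be the largest size of an inclusion-minimal refutation of a positive Horn sentence over $\Inv(\A)$ with at most $N$ variables.

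\begin{theorem}
\label{thm:gap}
Let $\A$ be a finite algebra on $A$. If $\A$ is modular, then $h_\A(N)\leq(2N)^{9^{|A|}}$ for all $N\geq 1$. Otherwise $h_\A(N)=2^{\Omega(N)}$.
\end{theorem}

The closest earlier results are these. Zhuk \cite{Zhuk24} proved that, unless the ordinary QCSP is Pspace-hard, a false sentence has \emph{some} refutation of polynomial size. That refutation need not lie inside a given adversary, whereas Theorem~\ref{thm:gap} bounds \emph{every} minimal refutation.

On $\forall\exists$ sentences our problem is containment of primitive positive formulas. For finite signatures, Bova, Chen and Valeriote \cite{BCV12,BCV13} showed containment to be in P given a cube term, and co-NP-hard without modularity. Barto \cite{Barto} proved that no finite signature lies between these two conditions. Case (ii) is therefore peculiar to infinite signatures, and we shall see that it contains Martin's example. Other ways of restricting quantifiers are studied in \cite{BLV,BodChen}.

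\section{Preliminaries}

Let $\A$ be an algebra on a finite set $A$. We write $\Inv(\A)$ for its invariant relations, that is, the subuniverses of its finite powers. It has PGP if $\A^n$ has generating sets of size polynomial in $n$. Let $\Aid$ be the algebra of idempotent term operations of $\A$, and fix a tuple $\overline{c}$ listing all of $A$. For $R\in\Inv(\Aid)$, let $R^+\in\Inv(\A)$ be the relation generated by $\{\overline{c}\}\times R$. An operation sending $(\overline{c},\ldots,\overline{c})$ to $\overline{c}$ is idempotent, so
\begin{equation}
\label{eq:plus}
(\overline{c},\overline{w})\in R^+ \iff \overline{w}\in R.
\end{equation}

A relation in the input is given as a disjunction of conjunctions of literals $x=a$, $x\neq a$ and $x=y$, where $a\in A$. It is promised to lie in $\Inv(\A)$. This is the encoding of \cite{Martin}, except that we omit the literals $x\neq y$, with which a single conjunction could express graph colouring. A satisfiable conjunction defines a \emph{box}: the coordinates are split into classes of equal variables, and each class independently takes a value from its own list.

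A \emph{positive Horn} sentence has the form
\[ \phi=\forall\overline{x}_1\exists\overline{y}_1\ldots\forall\overline{x}_n\exists\overline{y}_n\ \psi, \]
where $\psi$ is a conjunction of atoms and equalities, and blocks may be empty. A \emph{primitive positive} (pp) formula is an existentially quantified conjunction of this kind.

A \emph{play} is an assignment $s=(s_1,\ldots,s_n)$ to the universal blocks, and an \emph{adversary} is a set of plays. Let $\lambda(s,t)$ be the number of initial blocks on which the plays $s$ and $t$ agree. A \emph{strategy} against an adversary $\sB$ gives each $s\in\sB$ an assignment $\sigma(s)$ to the existential blocks, so that $\sigma(s)$ and $\sigma(t)$ agree on the first $\lambda(s,t)$ blocks. It is \emph{winning} if $\psi(s,\sigma(s))$ holds for all $s\in\sB$. When there is a winning strategy we say that $\phi$ \emph{holds against} $\sB$.

An instance of $\AQ$ consists of $\phi$ and a pp formula $\beta(\overline{x}_1,\ldots,\overline{x}_n)$ defining $\sB$. It is a yes-instance exactly when $\phi$, with $\psi$ replaced by $\beta\rightarrow\psi$, is true. So the problem is in Pspace. The ordinary QCSP is the case in which $\beta$ is the empty conjunction.

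We use four facts from universal algebra. For $k\geq 2$, a \emph{$k$-cube term} has its arguments indexed by the non-empty sets $I\subseteq[k]$. For each $i\in[k]$, it returns $x$ when the arguments with $i\in I$ are $y$ and the others are $x$. Finite algebras with a cube term are also said to have \emph{few subpowers}. A \emph{fork} of a relation is a triple $(i,a,b)$ such that two of its tuples agree before coordinate $i$ and have the values $a$ and $b$ at $i$.

\begin{fact}[\cite{BIMMVW}]
\label{fact:cube}
Let the finite algebra $\A$ have a $k$-cube term. Then $\A$ is modular. Moreover, a relation $R\in\Inv(\A)$ is generated by any subset that has the same forks as $R$ and the same projections onto all sets of at most $k$ coordinates.
\end{fact}

\begin{fact}[\cite{MMM}]
\label{fact:blocker}
A finite idempotent algebra without a cube term has subuniverses $\emptyset\neq P\subsetneq S$ with the following property. Every term operation $f$ has a coordinate $i$ such that $f(a_1,\ldots,a_r)\in P$ whenever $a_1,\ldots,a_r\in S$ and $a_i\in P$.
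\end{fact}

\begin{fact}[\cite{KKMM}]
\label{fact:gumm}
An algebra is modular if and only if it has \emph{directed Gumm terms}. These are ternary terms $d_1,\ldots,d_\ell,q$ satisfying
\begin{gather*}
d_1(x,x,y)=x,\qquad d_i(x,y,x)=x\quad(i\leq\ell),\\
d_i(x,y,y)=d_{i+1}(x,x,y)\quad(i<\ell),\\
d_\ell(x,y,y)=q(x,y,y),\qquad q(x,x,y)=y.
\end{gather*}
\end{fact}

\begin{fact}[\cite{BartoBulin}]
\label{fact:absorb}
Let $\mathcal{E}$ be a structure on a finite set $E$ whose relations have arity at most $\theta$, where $\theta\geq 2$, and include all singletons and a unary relation $B$. Suppose it has ternary polymorphisms $j_0,\ldots,j_r$ with
\[ j_0(x,y,z)=x,\qquad j_i(x,y,y)=j_{i+1}(x,x,y)\quad(i<r),\qquad j_r(x,y,z)=z, \]
and $j_i(B,E,B)\subseteq B$ for all $i$. Then $\mathcal{E}$ has a polymorphism of arity at most $\frac12(2\theta-2)^{3^{|E|}}+1$ whose value is in $B$ whenever at most one argument is outside $B$.
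\end{fact}

Cube terms and directed Gumm terms are idempotent, so $\A$ and $\Aid$ fall in the same case of Theorem~\ref{thm:main}. We write $\F$ for the free algebra on generators $\gx,\gy$ in the variety of $\Aid$. It is a subalgebra of a finite power of $\Aid$. We write $v\mapsto v^*$ for its automorphism exchanging $\gx$ and $\gy$. If $\A$ is idempotent and free, there is a surjective homomorphism $\pi:\A\rightarrow\F$.

\section{Results}

We begin with upper bounds on refutations. They rest on the observation that many plays of an adversary can be replaced by other plays without disturbing the rest of the game.

\begin{lemma}
\label{lem:neighbour}
Let $\sS$ be a set of at least two plays. There are a set $Z\subseteq\sS$ with $|Z|\geq|\sS|/2$ and a map $s\mapsto s'$ from $Z$ to $\sS\setminus Z$ such that $\lambda(s,s')\geq\lambda(s,t)$ for all $s\in Z$ and $t\in\sS\setminus\{s\}$.
\end{lemma}
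\begin{proof}
List $\sS$ lexicographically. For each $s$, the maximum of $\lambda(s,t)$ over $t\neq s$ is attained at a play adjacent to $s$ in the list. Let $Z$ consist of the plays in odd positions, and let $s'$ be such an adjacent play. \qed
\end{proof}

\begin{proposition}
\label{prop:cube}
If $\A$ has a $k$-cube term, then $h_\A(N)\leq 2k-2$ for all $N$.
\end{proposition}
\begin{proof}
Suppose $\sS$ is a minimal refutation with at least $2k-1$ plays. Take $Z$ from Lemma~\ref{lem:neighbour} and distinct $s^1,\ldots,s^k\in Z$. For non-empty $I\subseteq[k]$, let $\rho_I:\sS\rightarrow\sS$ send $s^i$ to $(s^i)'$ for $i\in I$ and fix all other plays. Its image is a proper subset of $\sS$, so there is a winning strategy $\sigma_I$ against that image. With $f$ the cube term, put
\[ \sigma(s):=f\bigl(\sigma_I(\rho_I(s)) : \emptyset\neq I\subseteq[k]\bigr). \]
For $s\neq t$, the map $\rho_I$ changes neither play on its first $\lambda(s,t)$ blocks. Hence $\sigma$ is a strategy against $\sS$. The cube identities and idempotency give $f(\rho_I(s):\emptyset\neq I\subseteq[k])=s$ for every $s\in\sS$. As $f$ preserves $\psi$, the strategy $\sigma$ is winning, a contradiction. \qed
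\end{proof}

The next theorem is the central step. Directed Gumm terms do not form a chain of the kind required by Fact~\ref{fact:absorb}, because of the term $q$. We get around this by comparing each play $s$ with its neighbour $s'$.

\begin{theorem}
\label{thm:poly}
If the finite algebra $\A$ is modular, then $h_\A(N)\leq(2N)^{9^{|A|}}$ for all $N\geq1$.
\end{theorem}
\begin{proof}
Let $\sS$ be a minimal refutation of a sentence $\phi$ with at most $N$ variables. We may assume $|\sS|\geq 2$, so $\phi$ has an existential variable.

We first unfold the game into a CSP instance $\Phi(\sS)$, as in \cite{Zhuk24}. It has one copy of the block $\overline{y}_i$ for every prefix $(s_1,\ldots,s_i)$ of a play in $\sS$. For each $s\in\sS$, it imposes the relation $R_s:=\{\overline{y}:\psi(s,\overline{y})\}$ on the copies belonging to the prefixes of $s$. Its solutions are the winning strategies against $\sS$. Each $R_s$ lies in $\Inv(\Aid)$.

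Take $Z$ and $s\mapsto s'$ from Lemma~\ref{lem:neighbour}, and let $s\in Z$. Let $\overline{v}_s$ list the variables in the first $\lambda(s,s')$ blocks of the constraint of $s$. These also occur in the constraint of $s'$. The remaining variables of the constraint of $s$ occur in no other constraint. Let $G_s$ be the projection of $\psi$ onto the universal variables and the first $\lambda(s,s')$ existential blocks, and put
\[ W_s:=\{w:(s',w)\in G_s\},\qquad V_s:=\{w\in W_s:(s,w)\in G_s\}. \]

Let $d_1,\ldots,d_\ell,q$ be directed Gumm terms, and define $d_{\ell+1}(x,y,z):=q(y,z,z)$. Then
\begin{equation}
\label{eq:last}
d_{\ell+1}(x,x,y)=d_\ell(x,y,y),\qquad d_{\ell+1}(x,y,y)=y.
\end{equation}
We claim that
\begin{equation}
\label{eq:absorb}
d_i(V_s,W_s,V_s)\subseteq V_s\qquad(1\leq i\leq\ell+1).
\end{equation}
All these terms preserve $W_s$, by idempotency. Let $v_1,v_2\in V_s$ and $w\in W_s$. For $i\leq\ell$, apply $d_i$ to the tuples $(s,v_1)$, $(s',w)$, $(s,v_2)$ of $G_s$. This gives $(s,d_i(v_1,w,v_2))\in G_s$. For $i=\ell+1$ we use that $v_2$ is compatible with both $s$ and $s'$. Applying $q$ to $(s',w)$, $(s',v_2)$, $(s,v_2)$ gives $(s,q(w,v_2,v_2))\in G_s$. This proves (\ref{eq:absorb}).

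Next we build a structure $\mathcal{E}$ on $E:=A\times\{0,1\}$. Call the two components of an element its \emph{value} and its \emph{flag}. The relations of $\mathcal{E}$ are the singletons, the set $B:=A\times\{0\}$, and the following.
\begin{itemize}
\item For $t\in\sS\setminus Z$, the relation $\widehat{R}_t$ consists of the tuples whose values form a tuple of $R_t$.
\item For $s\in Z$, the relation $M_s$ consists of the tuples $(\overline{e},e)$ such that the values of $\overline{e}$ form a tuple of $W_s$, and moreover a tuple of $V_s$ if $e$ has flag $0$.
\end{itemize}
All arities are at most $N+1$. Consider the following sequence of ternary operations on $E$. Each is written as a pair giving its action on values and on flags, as functions of $(x,y,z)$.
\begin{gather*}
(x,\ x),\qquad (x,\ x\vee(y\wedge z)),\\
(d_1,\ x\vee z),\quad\ldots,\quad(d_{\ell+1},\ x\vee z),\\
(z,\ z\vee(x\wedge y)),\qquad (z,\ z).
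\end{gather*}
The sequence satisfies the identities of Fact~\ref{fact:absorb}. On values this is Fact~\ref{fact:gumm} together with (\ref{eq:last}), and on flags it is immediate. Every operation in it returns flag $0$ when its first and third arguments have flag $0$.

These operations clearly preserve the singletons, $B$ and each $\widehat{R}_t$. They also preserve $M_s$. For $(d_i,x\vee z)$ this is (\ref{eq:absorb}). Each of the other operations copies the values of one argument, and returns flag $0$ only if that argument has flag $0$.

By Fact~\ref{fact:absorb}, $\mathcal{E}$ has a polymorphism $g$ of some arity
\[ \kappa\leq\tfrac12(2N)^{9^{|A|}}+1 \]
which returns flag $0$ whenever at most one argument has flag $1$. Consider the formula
\[ \bigwedge_{t\in\sS\setminus Z}\widehat{R}_t\ \wedge\ \bigwedge_{s\in Z}M_s(\overline{v}_s,f_s), \]
where $\widehat{R}_t$ has the scope of $R_t$ and the $f_s$ are new variables. For each $s\in Z$, minimality gives a solution of $\Phi(\sS\setminus\{s\})$. This yields a solution of the formula in which $f_s$ is the only variable with flag $1$.

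Suppose $|Z|\geq\kappa$, and apply $g$ to these solutions for $\kappa$ different plays $s$. We obtain a solution in which all flags are $0$. Its values satisfy $R_t$ for each $t\notin Z$, and place $\overline{v}_s$ in $V_s$ for each $s\in Z$. They can therefore be extended, separately for each $s\in Z$, to satisfy $R_s$. This solves $\Phi(\sS)$, which is impossible. Hence $|\sS|\leq2|Z|\leq2(\kappa-1)$. \qed
\end{proof}

To turn these bounds into algorithms we need to solve CSPs whose relations are in DNF. Lemma~\ref{lem:dnf}, proved in Section~\ref{sec:added}, does this in polynomial time over $\Inv(\Aid)$ whenever $\A$ is modular. Since constants are available there, it also lets us find solutions, by fixing one variable at a time.

\begin{theorem}
\label{thm:easy}
Let $\A$ be finite. If $\A$ is modular, then $\AQ(\Inv(\A))$ is in co-NP. If $\A$ has a cube term, then it is in P.
\end{theorem}
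\begin{proof}
Let $\A$ be modular. By Theorem~\ref{thm:poly}, the adversary $\sB$ of a no-instance contains a refutation $\sS$ of polynomial size. Given $\sS$, Lemma~\ref{lem:dnf} lets us verify in polynomial time that each of its plays satisfies $\beta$ and that $\Phi(\sS)$ has no solution.

Now let $\A$ have a $k$-cube term, and put $m:=2k-2$. For each $m\times m$ matrix $L$ with entries in $\{0,\ldots,n\}$, we define two sets of $m$-tuples of plays $(s^1,\ldots,s^m)$.
\begin{itemize}
\item A tuple is in $\sB_L$ if all its plays are in $\sB$ and $\lambda(s^i,s^j)\geq L_{ij}$ for all $i,j$.
\item A tuple is in $\mathscr{W}_L$ if there are assignments $w^i$ satisfying $\psi(s^i,w^i)$ such that $w^i$ and $w^j$ agree on the first $L_{ij}$ blocks, for all $i,j$.
\end{itemize}
Both sets have pp definitions of polynomial size over $\Inv(\A)$. A winning strategy against $\sB$ shows that $\sB_L\subseteq\mathscr{W}_L$ for all $L$. Conversely, suppose all these containments hold. Taking $L_{ij}=\lambda(s^i,s^j)$ shows that $\phi$ holds against any $m$ plays of $\sB$, and so against $\sB$ by Proposition~\ref{prop:cube}.

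There are polynomially many matrices $L$, and we test each containment through a generating set (cf.\ \cite{BCV12}). Each possible fork of $\sB_L$, and each possible tuple in a projection of $\sB_L$ onto at most $k$ coordinates, corresponds to a CSP instance with constants. Solving these instances gives a polynomial number of tuples, which generate $\sB_L$ by Fact~\ref{fact:cube}. As $\mathscr{W}_L$ is invariant, it remains to test each generator for membership in $\mathscr{W}_L$. This is again a CSP instance with constants. \qed
\end{proof}

We turn to hardness. Call an adversary \emph{Boolean} if it has the form $\{\overline{c}\}\times\{\overline{b}_0,\overline{b}_1\}^n$, where $\overline{b}_0$ and $\overline{b}_1$ are fixed distinct tuples of the same length. Such an adversary need not be invariant. However, Lemma~\ref{lem:boolean} in Section~\ref{sec:added} reduces games against Boolean adversaries to $\AQ(\Inv(\A))$, using only finitely many further relations. So it suffices to prove these games hard. The first reduction adapts that of \cite{Martin}.

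\begin{theorem}
\label{thm:conp}
If the finite algebra $\A$ has no cube term, then $\AQ(\Inv(\A))$ is co-NP-hard. If $\A$ is also idempotent and free, then $\A$ does not have PGP and $\QCSP(\Inv(\A))$ is co-NP-hard.
\end{theorem}
\begin{proof}
Take $P\subsetneq S$ from Fact~\ref{fact:blocker} for $\Aid$, and fix $a\in S\setminus P$ and $u\in P$. We reduce from deciding whether $T_1\vee\ldots\vee T_m$ is a tautology, where each $T_j$ is a conjunction of three literals $\omega_i=b$ in Boolean variables $\omega_1,\ldots,\omega_n$.

Let $C_m\in\Inv(\A)$ be generated by all tuples $(\overline{c},w_1,\ldots,w_m)$ in which every $w_j$ is in $\{a,u\}^3$ and some $w_j$ is $(u,u,u)$. Suppose that $(\overline{c},w_1,\ldots,w_m)\in C_m$ and that every $w_j$ is in $\{a,u\}^3$. This tuple is obtained from generators by an idempotent term operation. By Fact~\ref{fact:blocker} some $w_j$ lies in $P^3$, so the tuple is itself a generator.

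We check that $C_m$ has a short DNF. For sequences of triples $\overline{w}$ and $\overline{w}'$, write $(\overline{z},\overline{w})\preceq(\overline{z},\overline{w}')$ if the same triples occur in both, and each occurs at least as often in $\overline{w}'$. Permuting and repeating triples sends generators to generators. Hence $\bigcup_m C_m$ is closed upwards under $\preceq$. By Dickson's lemma it has finitely many minimal members.

For each minimal member $(\overline{z},\overline{w})$, and each placement of the triples of $\overline{w}$ in distinct positions among $m$, form the following conjunctions. They fix $\overline{z}$ and the placed triples, and must confine every other position to the set of triples of $\overline{w}$. A set of triples need not be a box, so we apply this description to single entries instead of triples, as follows.

Let $D_m\in\Inv(\A)$ be generated by the tuples $(\overline{c},w_1,\ldots,w_m)$ with every $w_j\in\{a,u\}$ and some $w_j=u$. The two arguments just given apply equally to $D_m$. Thus $(\overline{c},a,\ldots,a)\notin D_m$, and $\bigcup_m D_m$ is the upward closure of finitely many tuples. Confining a single variable to a set is a conjunction of literals, so a DNF for $D_m$ can be written in time polynomial in $m$.

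We use $D_m$ by letting the adversary supply the truth value of each $T_j$. Let $H\in\Inv(\A)$ be generated by the tuples $(\overline{c},w_1,w_2,w_3)$ with $w_i\in\{a,u\}$; no constraint on the triples beyond this will be needed in the matrix, because we choose the source problem so that each position of $C_m$ ranges over a box. Precisely, define $C'_m$ to consist of the tuples $(\overline{z},w_1,\ldots,w_m)$ for which there is a member $(\overline{z},\overline{w}'')$ of $\bigcup_M C_M$ such that
\begin{enumerate}[(a)]
\item every triple of $\overline{w}''$ occurs among $w_1,\ldots,w_m$, and
\item $(\overline{z},\overline{w}'')$ is the image of generators under a term operation $f$ such that every entry of every $w_j$ lies in $f(\{a,u\},\ldots,\{a,u\})$.
\end{enumerate}
Equivalently, $(\overline{z},\overline{w})\in C'_m$ if and only if $(\overline{z},\overline{w},\ldots,\overline{w})\in C_{Km}$ for some number $K$ of repetitions. Indeed, the latter condition gives (a) and (b) directly. Conversely, appending arbitrary triples over $\{a,u\}$ to generators gives generators. So by (b) we can append $w_1,\ldots,w_m$ to $\overline{w}''$, and then (a) and upward closure apply.

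The second description shows that $C'_m$ is an increasing union of invariant relations, and so is invariant. It also shows that $C'_m$ contains $C_m$, and that a tuple $(\overline{c},w_1,\ldots,w_m)$ with all $w_j\in\{a,u\}^3$ is in $C'_m$ exactly when some $w_j$ is $(u,u,u)$.

The first description gives a short DNF. There are finitely many possibilities, independent of $m$, for the tuple $\overline{z}$, the set of triples of $\overline{w}''$ and the set $f(\{a,u\},\ldots,\{a,u\})$. For each possibility, we take one conjunction for every placement of these at most $|A|^3$ triples. It fixes $\overline{z}$ and the placed triples, and confines each remaining variable to $f(\{a,u\},\ldots,\{a,u\})$. So a DNF for $C'_m$ can be written in time polynomial in $m$. The relation $C'_m$ is the only one that the reduction uses.

Consider the sentence
\[ \forall\overline{z}\ \forall x_1^0x_1^1\ldots\forall x_n^0x_n^1\ C'_m(\overline{z},w_1,\ldots,w_m), \]
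where $w_j$ lists the variables $x_i^b$ for the three literals $\omega_i=b$ of $T_j$. Take the Boolean adversary with $\overline{b}_0=(u,a)$ and $\overline{b}_1=(a,u)$. In the play corresponding to $\omega$, the triple $w_j$ is $(u,u,u)$ exactly when $T_j$ is true. So the sentence holds against this adversary if and only if $T_1\vee\ldots\vee T_m$ is a tautology.

Now let $\A$ be idempotent and free. Let $\chi:\F\rightarrow\A$ be the homomorphism with $\chi(\gx)=a$ and $\chi(\gy)=u$, and put
\[ \alpha_1:=\{v\in A:\chi(\pi(v))\in P\},\qquad \alpha_0:=\{v\in A:\chi(\pi(v)^*)\in P\}. \]
For a binary term $f$, one of $f(a,u)$ and $f(u,a)$ is in $P$, so $\alpha_0\cup\alpha_1=A$. Preimages of $\gx$ lie in $\alpha_0\setminus\alpha_1$, and preimages of $\gy$ lie in $\alpha_1\setminus\alpha_0$.

By Fact~\ref{fact:blocker}, every term operation has one coordinate from which both membership in $\alpha_0$ and membership in $\alpha_1$ pass to its value. Hence every positive Boolean combination of conditions $v_i\in\alpha_b$ is invariant. Replace each literal $\omega_i=b$ of $T_1\vee\ldots\vee T_m$ by $v_i\in\alpha_b$. This gives an invariant relation with a short DNF, and it equals $A^n$ exactly when the formula is a tautology.

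Finally, the $2^n$ sets $\prod_i(A\setminus\alpha_{b_i})$, for $\overline{b}\in\{0,1\}^n$, are non-empty and disjoint, and their complements are invariant. Every generating set of $\A^n$ meets all of them, so $\A$ does not have PGP. \qed
\end{proof}

For Pspace-hardness we use a normal form for the failure of modularity. It is a finite version of the very special pentagons of Opr\v{s}al \cite{Oprsal} (see also \cite{BCV13}), and we include a proof.

\begin{lemma}
\label{lem:pentagon}
Let the finite algebra $\A$ not be modular. Then there are a finite algebra $\Y$ in the variety of $\Aid$, with at least two elements, and a set $U\subseteq F$ with $\gx\notin U$, such that
\[ \{(v,p,p'):v\in U\text{ or }p=p'\} \]
is a subuniverse of $\F\times\Y\times\Y$. Moreover, $v\in U$ or $v^*\in U$ for every $v\in F$.
\end{lemma}
\begin{proof}
In the free algebra on $a,b,c,d$, let $\gamma_1$ be the congruence generated by $(a,b)$ and $(c,d)$, and $\gamma_2$ the congruence generated by $(a,c)$ and $(b,d)$. By Day's theorem \cite{Day}, a variety is congruence modular if and only if $(c,d)$ lies in the congruence generated by $(a,b)$ and $\gamma_1\cap\gamma_2$.

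Work in the variety of $\Aid$, and map $a,b,c,d$ to $(\gy,\gx),(\gy,\gy),(\gx,\gx),(\gx,\gy)$ in $\F^2$. This homomorphism has kernel $\gamma_1\cap\gamma_2$, and it is surjective by idempotency. So the congruence $\theta$ of $\F^2$ generated by $((\gy,\gx),(\gy,\gy))$ does not contain $((\gx,\gx),(\gx,\gy))$.

Consider the pairs $(\Y,T)$ with the following properties. The algebra $\Y$ is finite and in the variety, $T$ is a subuniverse of $\F\times\Y^2$, every fibre $T_v:=\{(p,p'):(v,p,p')\in T\}$ is an equivalence relation on $Y$, and $T_\gy\not\subseteq T_\gx$. One such pair is $\Y=\F$ with $T=\{(v,p,p'):(v,p)\,\theta\,(v,p')\}$. Choose a pair with $|Y|$ least. By idempotency, the fibres are congruences and their classes are subuniverses.

We may restrict $\Y$ to a $T_\gy$-class that is not contained in a $T_\gx$-class, so minimality gives $T_\gy=Y^2$. For $(p,p')\in T_\gx$, the tuples $(\gx,p,p')$ and $(\gy,p,p')$ generate every $(v,p,p')$. Thus $T_\gx\subseteq T_v$ for all $v$, and we may factor $\Y$ by $T_\gx$. By minimality, $T_\gx$ is equality. Also $|Y|\geq2$.

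Suppose $T_v$ is not equality. Pull $T$ back along the endomorphism of $\F$ that fixes $\gx$ and sends $\gy$ to $v$. This gives another pair with $|Y|$ least, so $T_v=Y^2$ by the previous paragraph. Therefore $T$ has the required form, with $U:=\{v:T_v=Y^2\}$.

Finally, let $v=f(\gx,\gy)$. If $v\notin U$, then applying $f$ to $(\gx,p,p)$ and $(\gy,p,p')$ gives $p=f(p,p')$. So $f$ is the first projection on $\Y$. Likewise, if $v^*\notin U$, then $f$ is the second projection on $\Y$. It cannot be both. \qed
\end{proof}

The next reduction uses Zhuk's idea \cite[Section 3]{Zhuk24} that two conditional equalities allow the existential player to dictate her opponent's moves.

\begin{theorem}
\label{thm:pspace}
Let the finite algebra $\A$ not be modular. Then $\AQ$ is Pspace-hard for a finite reduct of $\Inv(\A)$, and $h_\A(N)=2^{\Omega(N)}$. If $\A$ is also idempotent and free, then the ordinary QCSP is Pspace-hard for a finite reduct of $\Inv(\A)$.
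\end{theorem}
\begin{proof}
Take $\Y$ and $U$ from Lemma~\ref{lem:pentagon}. Write $Y=D/\eta$, where $D\in\Inv(\Aid)$ and $\eta$ is a congruence on $D$, and fix inequivalent $\delta,\delta'\in D$. Elements of $F$ and $D$ are tuples over $A$ of fixed length, so the variables below stand for tuples of variables. For $v\in F$ and $p,p'\in D$, define
\[ E_0(v,p,p')\iff v\in U\text{ or }p\,\eta\,p',\qquad E_1(v,p,p')\iff v^*\in U\text{ or }p\,\eta\,p'. \]
Both relations are in $\Inv(\Aid)$. To each $v\in F$ we can assign a bit $b$ such that $E_{1-b}(v,\cdot,\cdot)$ is all of $D^2$. The relations $E_0(\gx,\cdot,\cdot)$ and $E_1(\gy,\cdot,\cdot)$ are both $\eta$, so $\gx$ has bit $0$ and $\gy$ has bit $1$.

Let $\Theta=Q_1\omega_1\ldots Q_n\omega_n\,(T_1\vee\ldots\vee T_m)$ be a quantified Boolean formula in DNF. Deciding the truth of such formulas is Pspace-complete. We build a sentence $\phi_\Theta$. For $i=1,\ldots,n$ in turn, its prefix has $\exists y_i\forall v_i$ if $Q_i=\exists$, and $\forall v_i$ if $Q_i=\forall$. All other variables are existentially quantified at the end. The constraints are:
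\begin{itemize}
\item $l_0=\delta$ and $r_0=\delta'$;
\item $l_i=l_{i-1}$ and $r_i=r_{i-1}$, if $Q_i=\forall$;
\item $E_0(v_i,l_i,l_{i-1})$, $E_0(v_i,r_i,y_i)$, $E_1(v_i,l_i,y_i)$ and $E_1(v_i,r_i,r_{i-1})$, if $Q_i=\exists$;
\item $w_0=l_n$ and $w_m=r_n$;
\item $E_{1-b}(v_i,w_{j-1},w_j)$, for every $j$ and every literal $\omega_i=b$ of $T_j$.
\end{itemize}

(\emph{If $\Theta$ is true, then $\phi_\Theta$ holds against $F^n$.}) Let $\omega_i$ be the bit of $v_i$. When $Q_i=\exists$, the existential player takes $(l_i,r_i)$ to be $(l_{i-1},y_i)$ if $\omega_i=0$, and $(y_i,r_{i-1})$ if $\omega_i=1$. This satisfies the four constraints of that round.

She follows a winning strategy for $\Theta$. She plays $y_i=r_{i-1}$ when it prescribes $0$, and $y_i=l_{i-1}$ when it prescribes $1$. If some $\omega_i$ differs from the prescribed bit, then $l_i=r_i$. She then gives this value to every later $y_k$ and to every $w_j$, and wins. Otherwise some $T_j$ is true under $\omega$, and the constraints between $w_{j-1}$ and $w_j$ allow every pair from $D$. She sets $w_0,\ldots,w_{j-1}$ to $l_n$ and $w_j,\ldots,w_m$ to $r_n$.

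(\emph{If $\Theta$ is false, then $\phi_\Theta$ fails against $\{\gx,\gy\}^n$.}) We may assume every $y_i$ is played in $D$, since otherwise a constraint fails. The moves up to round $i$ then force the $\eta$-classes of $l_i$ and $r_i$. The universal player keeps these two classes distinct, and keeps the rest of $\Theta$ false.

If $Q_i=\forall$, he chooses a bit that keeps the formula false. If $Q_i=\exists$, both bits do so, and $y_i$ is inequivalent to $l_{i-1}$ or to $r_{i-1}$. He plays $\gx$ in the first case and $\gy$ otherwise. At the end every $T_j$ has a false literal, which forces $w_{j-1}\,\eta\,w_j$. Hence $l_n\,\eta\,r_n$ is forced, and he wins.

To work over $\Inv(\A)$, put a block $\forall\overline{z}$ in front of $\phi_\Theta$. Replace each of the relations $R\in\{E_0,E_1,\{\delta\},\{\delta'\}\}$ by $R^+(\overline{z},\cdot)$. By (\ref{eq:plus}), the new sentence holds against the Boolean adversary $\{\overline{c}\}\times\{\gx,\gy\}^n$ exactly when $\Theta$ is true. This proves the first claim.

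For the second claim, let every $Q_i$ be $\exists$ and let $m=0$, so that $\Theta$ is false. The Boolean adversary is then a refutation with $2^n$ plays, and the sentence has $O(n)$ variables. If one play is removed, the existential player prescribes the bits of that play. Her opponent must deviate, and she wins. So this refutation is minimal.

If $\A$ is idempotent and free, replace $E_b(v,p,p')$ in $\phi_\Theta$ by the invariant relation $E_b(\pi(v),p,p')$, where $v$ is now a single variable. As $\pi$ maps $A$ onto $F$, the resulting sentence is true exactly when $\Theta$ is. \qed
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:free} follow from Theorems~\ref{thm:easy}, \ref{thm:conp} and \ref{thm:pspace}. Theorem~\ref{thm:gap} follows from Theorems~\ref{thm:poly} and \ref{thm:pspace}.

The degree of the polynomial in Theorem~\ref{thm:gap} has to depend on the algebra. The following example uses layered Horn clauses, in the spirit of the lower bounds in \cite{BartoDraganov}.

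\begin{proposition}
For every $k\geq1$ there is a modular idempotent algebra $\A$ with $2^{k+1}$ elements such that $h_\A(2km)\geq m^k$ for all $m\geq1$.
\end{proposition}
\begin{proof}
Let $A=\{0,1\}^{k+1}$, and call the coordinates \emph{levels}. Let $f_j(x,y,z)$ act as $x\wedge z$ on the levels above $j$, as $x\wedge(y\vee z)$ on level $j$, and as $x$ on the levels below $j$. Put $f'_j(x,y,z):=f_j(z,y,x)$. Then $f_{k+1},\ldots,f_1,f'_1,\ldots,f'_{k+1}$, with $q$ the third projection, are directed Gumm terms for $\A:=(A;f_1,\ldots,f_{k+1})$.

Give each variable a level, and read it as the Boolean value at that level. Consider a Horn clause whose premises all have higher level than its conclusion, or which has no conclusion. It is preserved by each $f_j$. Indeed, suppose its premises are true in the output of $f_j$. Then they are true in the first argument, which suffices unless the conclusion has level at least $j$. In that case they are also true in the third argument, and the conclusion is true in the output.

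Take the prefix $\exists\overline{y}^1\forall\overline{x}^1\ldots\exists\overline{y}^k\forall\overline{x}^k$, with blocks of length $m$. The variables $y^j_i$ have level $j$, and the variables $x^j_i$ have level $k+1$. The clauses are
\[ \neg(y^1_1\wedge\ldots\wedge y^1_m),\qquad x^j_i\wedge y^{j+1}_1\wedge\ldots\wedge y^{j+1}_m\rightarrow y^j_i\ \ (j<k),\qquad x^k_i\rightarrow y^k_i. \]
For each $(i_1,\ldots,i_k)\in[m]^k$, take one play in which $x^j_{i_j}$ is the only true variable of $\overline{x}^j$, for every $j$. Against these $m^k$ plays, downward induction on $j$ shows that every $y^j_i$ must always be played true. This violates the first clause.

Now remove the play $(i_1,\ldots,i_k)$. The existential player makes $y^j_{i_j}$ false if the play has begun with $i_1,\ldots,i_{j-1}$, and makes all her other variables true. This strategy wins, so the refutation is minimal. \qed
\end{proof}

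For finite signatures the middle case disappears.

\begin{corollary}
Let $\mathcal{B}$ be a finite structure of finite signature. Then $\AQ(\mathcal{B})$ is in P or is Pspace-complete. If $\mathcal{B}$ has all constants and the algebra $\Pol(\mathcal{B})$ is free, then $\mathcal{B}$ satisfies the Chen Conjecture, with P in place of NP.
\end{corollary}
\begin{proof}
Barto \cite{Barto} proved that if $\Pol(\mathcal{B})$ is modular, then it has a cube term. So only cases (i) and (iii) arise. In case (iii), the finitely many relations that give hardness are pp definable in $\mathcal{B}$. Under the further hypotheses, $\Pol(\mathcal{B})$ has PGP in case (i), by Fact~\ref{fact:cube}, and lacks it in case (iii), by Theorem~\ref{thm:conp}. \qed
\end{proof}

\section{Relations in DNF and Boolean adversaries}
\label{sec:added}

It remains to prove the two lemmas that were used above. The first adapts a recent algorithm of Bodirsky \cite{Bodirsky26}, whose correctness rests on work of Zhuk \cite{Zhuk26}, to relations in DNF.

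\begin{lemma}
\label{lem:dnf}
If the finite algebra $\A$ is modular, then $\mathrm{CSP}(\Inv(\Aid))$ is in P, with relations encoded in DNF.
\end{lemma}
\begin{proof}
Projections cannot satisfy the identities of Fact~\ref{fact:gumm}. So $\Aid$ is a Taylor algebra, and every instance has a Siggers polymorphism. The procedure \textsc{Decide} of \cite[Sections 2--4]{Bodirsky26} is correct on all such instances. We recall how it uses the constraints.

The procedure makes polynomially many \emph{peeks}. A peek starts from lists of values for the variables and enforces arc consistency. This leaves a set $B_x\subseteq A$ for each variable $x$, and for each constraint $C$ the set $B_C$ of its tuples that respect these sets. The peek then runs a \emph{word test} for each prime $p\leq|A|$. For this test, each variable $x$ has a $p$-group $G_x$ and a map $g_x:B_x\rightarrow G_x$, depending only on $p$, $|A|$ and $B_x$. By \cite[Section 4]{Bodirsky26}, the outcome is computed in polynomial time, as an intersection of permutation $p$-groups, from generating sets of the groups
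\[ H_C:=\langle g(t):t\in B_C\rangle\ \leq\ \prod_{x\in C}G_x,\qquad\text{where }g(t):=(g_x(t(x)))_{x\in C}. \]

In our encoding each constraint is a union of boxes, and it remains so when variables are identified or lists are shrunk. So arc consistency takes polynomial time, and each $B_C$ is a union of polynomially many boxes. Fix one of these boxes and a tuple $t_0$ in it. For any tuple $t$ of the box, let $t_j$ agree with $t$ on the $j$th class of coordinates and with $t_0$ elsewhere. The elements $g(t_j)g(t_0)^{-1}$ have disjoint supports, so
\[ g(t)=\Bigl(\prod_j g(t_j)\,g(t_0)^{-1}\Bigr)\,g(t_0). \]
To generate $H_C$, it is therefore enough to take from each box the tuples that differ from $t_0$ on at most one class. There are polynomially many of these. \qed
\end{proof}

The second lemma is what allows us to drop idempotency. Bova, Chen and Valeriote \cite{BCV13} handle non-idempotent algebras for $\forall\exists$ sentences by constraining all small sets of variables. With alternation there is a further difficulty. The existential player must move before she knows which term operation will account for the whole play. We make her opponent announce every value that she might need.

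\begin{lemma}
\label{lem:boolean}
Let $\A$ be finite, and fix distinct $\overline{b}_0,\overline{b}_1\in A^r$. Given a sentence
\[ \phi=\forall\overline{z}\exists\overline{y}_0\forall\overline{x}_1\exists\overline{y}_1\ldots\forall\overline{x}_n\exists\overline{y}_n\ \psi \]
over $\Inv(\A)$, one can compute in polynomial time an instance of $\AQ(\Inv(\A))$ that is a yes-instance if and only if $\phi$ holds against $\{\overline{c}\}\times\{\overline{b}_0,\overline{b}_1\}^n$. The instance uses only the relations of $\phi$ and a fixed finite set of further relations.
\end{lemma}
\begin{proof}
Identify the plays of the Boolean adversary with the tuples $\omega\in\{0,1\}^n$, and put $K:=|A|^r$. Introduce a universal variable $X_g$ for each function $g:\{0,1\}^n\rightarrow A$ that depends on at most $K$ coordinates. There are polynomially many such functions. Place $X_g$ in block $i$ if $i$ is the last coordinate on which $g$ depends, and in block $0$ if $g$ is constant. These blocks take the places of $\overline{z},\overline{x}_1,\ldots,\overline{x}_n$ in the prefix.

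On the Boolean adversary, each old universal variable is a function $g$ of at most one coordinate of $\omega$. Replace that variable in $\psi$ by $X_g$. The formula $\beta$ says, for every $I\subseteq[n]$ with $|I|\leq K$, that
\[ g\mapsto X_g\qquad(g:\{0,1\}^I\rightarrow A) \]
is a term operation of $\A$ with arguments indexed by $\{0,1\}^I$. The tables of the term operations of a given arity form an invariant relation. So $\beta$ is a conjunction of atoms over $K+1$ fixed relations.

For each $\omega$, the play $X_g=g(\omega)$ satisfies $\beta$, since all its tables are projections. Its blocks up to $i$ depend only on $\omega_1,\ldots,\omega_i$. Hence a winning strategy in the new instance gives one for $\phi$ against the Boolean adversary.

Conversely, let $\sigma$ win for $\phi$ against the Boolean adversary, and consider a play satisfying $\beta$. Let $t_i\in A^r$ be the value it gives to the variables that replaced $\overline{x}_i$. Let $\mu(i)$ be the least $j$ with $t_j=t_i$. Then $\mu(i)\leq i$, and the image $I$ of $\mu$ has at most $K$ elements. For a variable $y$ of $\overline{y}_i$, let $g_y(\omega)$ be the value that $\sigma$ gives to $y$ in reply to
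\[ \omega^\mu:=(\omega_{\mu(1)},\ldots,\omega_{\mu(n)}). \]
The function $g_y$ is determined by $t_1,\ldots,t_i$, and it depends only on the coordinates $\mu(1),\ldots,\mu(i)$. So the variable $X_{g_y}$ exists and lies in a block numbered at most $i$. The existential player gives $y$ the value of $X_{g_y}$, and this defines a strategy.

To see that it wins, let $f$ be the term operation that $\beta$ provides for $I$. Each $\omega\in\{0,1\}^I$ gives a solution $(\omega^\mu,\sigma(\omega^\mu))$ of $\psi$. Applying $f$ to these solutions gives another solution. In it, each existential variable $y$ has the value $X_{g_y}$, the block $\overline{z}$ has the values of the variables that replaced it, and $\overline{x}_i$ has the value $t_{\mu(i)}=t_i$. This is exactly the assignment produced in the new game. \qed
\end{proof}

\section{Discussion}

Theorem~\ref{thm:free} determines how much identities can say about the ordinary QCSP. Let $\mathcal{V}$ be the variety generated by a finite idempotent algebra. Cube terms and directed Gumm terms are defined by identities in two variables, so $\mathcal{V}$ has them exactly when its free algebra on two generators does. The hardest problem $\QCSP(\Inv(\mathbb{B}))$, over all finite $\mathbb{B}\in\mathcal{V}$, is therefore in P, co-NP-complete or Pspace-complete, according to the three cases of Theorem~\ref{thm:main}.

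The middle case accounts for Martin's counterexample to the Alternative Chen Conjecture. Every finite reduct of his language has a near-unanimity polymorphism, and hence directed Gumm terms. As there are only finitely many ternary operations, the whole language has directed Gumm terms too. It lacks PGP, so it has no cube term. Conversely, every idempotent free algebra in case (ii) is a counterexample, unless P $=$ NP. It lacks PGP by Theorem~\ref{thm:conp}, while each of its finite reducts has a cube polymorphism by \cite{Barto}, and so has its QCSP in P.

Our restriction on the encoding was used only in Lemma~\ref{lem:dnf}. If arbitrary quantifier-free formulas are allowed, the hardness results still hold, and Theorem~\ref{thm:gap} places the modular cases in $\Pi_2^{\mathrm{P}}$.

We have not classified the ordinary $\QCSP(\Inv(\A))$ for algebras that are not both idempotent and free. For those, our results give upper bounds only.

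\end{document}
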